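# Multi-Objective Online Learning with Bounded Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper shows that disagreement between objectives makes adversarial multi-objective online learning easier than single-objective online learning. Jiang et al. (2023) proved an $O(\sqrt T)$ multi-objective regret bound that charges for the norm of each composite gradient and for each deviation of the composite weights. We propose a deterministic first-order algorithm whose bound has no per-round charge for the weights. It pays only for the distance from the composite gradient to a convex set generated by the differences between the cumulative gradients. The regret is always $O(\sqrt T)$, and it stays **bounded** when these differences exceed order $\sqrt t\log^2t$ in every direction, even for adversarial linear losses. This threshold is optimal up to the logarithms. When the differences grow at a linear rate $\kappa$, we obtain the minimax regret $\min\{GD\sqrt T,G^2D/\kappa\}$ up to a factor logarithmic in the number of objectives, where $G$ bounds the gradients and $D$ is the diameter. On such problems, every algorithm that uses a fixed scalarization can still be forced to incur $\Omega(\sqrt T)$ regret.

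## 1 Introduction

Many online systems are evaluated by several losses at once, and no decision minimizes all of them. Jiang et al. (2023) formalized this situation as Multi-Objective Online Convex Optimization (MO-OCO). Their regret is the largest amount by which a fixed decision improves on the learner in all objectives simultaneously. Their algorithm, Doubly Regularized Online Mirror Multiple Descent (DR-OMMD), attains $O(\sqrt T)$ regret. This order is optimal in the worst case, because the objectives may be identical.

Identical objectives, however, say little about problems that need a multi-objective formulation. To our knowledge, all earlier adversarial upper bounds on this regret compare the learner with one scalarization fixed in advance. This includes the bounds for bandits (Xu & Klabjan, 2023; Guan & Xu, 2026b). Such an analysis inherits the lower bounds of single-objective learning, however different the objectives are.

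In this paper, we remove this limitation. The regret allows the weights to be chosen in hindsight, so a change of weights re-evaluates the whole past. If the cumulative gradients of the objectives are far apart, a very small change of weights can offset an entire new gradient. The difficulty is to keep an adversary from pushing the weights to the boundary of the simplex. We resolve it by maximizing a concave utility of the regret vector, whose shape is adapted from parameter-free online learning. We call the resulting algorithm the Retroactively Reweighted Leader (RRL).

In theory, we derive a bound for RRL on every loss sequence, with no assumption beyond those of Jiang et al. (Theorem 1). It replaces the horizon in $O(\sqrt T)$ by the number of rounds at which the objectives have not disagreed enough (Corollary 1). We show that the resulting rates are nearly tight (Proposition 2). We also show that they cannot be obtained by DR-OMMD, or by applying any single-objective algorithm to a fixed scalarization (Proposition 1).

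Disagreement in every direction requires more objectives than decision variables. With fewer objectives, Theorem 1 discounts the directions in which they do disagree. For this regime we also prove logarithmic regret when curvature is present only in the remaining directions (Theorem 2).

## 2 Preliminaries

In this section, we recall the framework and the bound that we improve. Unmarked norms are Euclidean, logarithms are natural, and $\operatorname{sgn}(0)=1$.

### 2.1 Multi-Objective Online Convex Optimization

Let $\mathcal X\subset\mathbb R^n$ be convex and compact with diameter $D>0$. At round $t$, the learner plays $x_t\in\mathcal X$. The adversary, who may see $x_t$, then reveals convex losses $F_t=(f_t^1,\dots,f_t^m)$ with $m\ge2$. We write

$$J_t=[\nabla f_t^1(x_t),\dots,\nabla f_t^m(x_t)]\in\mathbb R^{n\times m},\qquad S_t=\sum_{k=1}^tJ_k,$$

and let $G$ bound the norms of all gradients. By Proposition 1 and Appendix C of Jiang et al. (2023), their multi-objective regret equals

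$$R(T)=\max\Big\{0,\ \max_{x\in\mathcal X}\min_{\lambda\in\mathcal S_m}\sum_{t=1}^T\lambda^\top\big(F_t(x_t)-F_t(x)\big)\Big\},\tag{1}$$

where $\mathcal S_m$ is the probability simplex. We take (1) as the definition.

### 2.2 The Bound for DR-OMMD

Given a preference $\lambda_0\in\mathcal S_m$, DR-OMMD runs mirror descent with step sizes $\eta_t$ on the composite gradients $J_t\lambda_t$. The weights $\lambda_t$ minimize $\|J_t\lambda\|^2+\alpha_t\|\lambda-\lambda_0\|_1$ over $\mathcal S_m$, which regularizes the min-norm rule of Désidéri (2012). Suppose that $|f_t^i|\le M$ and that the mirror map is 1-strongly convex with a $\gamma$-Lipschitz Bregman divergence. Theorem 1 of Jiang et al. states that

$$R(T)\le\frac{\gamma D}{\eta_T}+\sum_{t=1}^T\Big(\frac{\eta_t}2\|J_t\lambda_t\|^2+2M\|\lambda_t-\lambda_0\|_1\Big).\tag{2}$$

The prescribed parameters are $\alpha_t=4M/\eta_t$ and $\eta_t\propto1/\sqrt t$ or $1/\sqrt T$.

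***Remark.*** Convexity gives $\|J_t\lambda\|^2\ge\|J_t\lambda_0\|^2-2G^2\|\lambda-\lambda_0\|_1$. Hence $\lambda_t=\lambda_0$ as soon as $\eta_t<2M/G^2$. From then on, DR-OMMD coincides with *linearization*, that is, single-objective learning on $\lambda_0^\top F_t$.

## 3 Disagreement Between Objectives

In this section, we define the quantity that governs our bounds and show that fixed weights cannot exploit it.

### 3.1 The Disagreement Radius

Fix a preference $\lambda_0=(p_1,\dots,p_m)\in\mathcal S_m$ with $p_{\min}=\min_ip_i>0$. Define

$$\mathcal V=\Big\{v\in\mathbb R^m:\sum_iv^i=0,\ |v^i|\le p_i\text{ for all }i\Big\},\qquad \operatorname{dev}(y)=\min_{c\in\mathbb R}\sum_ip_i|y^i-c|.$$

Linear programming duality gives $\operatorname{dev}(y)=\max_{v\in\mathcal V}v^\top y$. Thus $\operatorname{dev}$ is a seminorm, and $\operatorname{dev}(y)\le\|y\|_\infty$.

**Definition 1 (Disagreement).** The *disagreement set* at round $t$ is $\mathcal C_t=\{S_tv:v\in\mathcal V\}\subset\mathbb R^n$. The *disagreement radius* is

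$$s_t=\min_{\|h\|=1}\operatorname{dev}(S_t^\top h).$$

The support function of $\mathcal C_t$ is $h\mapsto\operatorname{dev}(S_t^\top h)$. Hence $s_t$ is the radius of the largest ball around the origin contained in $\mathcal C_t$.

For example, let $f_t^i(x)=\ell_t(x)+\langle q^i,x\rangle$, where the fixed cost vectors $q^i$ affinely span $\mathbb R^n$. Then $s_t=\kappa t$ for some $\kappa>0$, whatever the shared convex losses $\ell_t$ are. The adversary can still make any given scalarization pure noise.

For $\epsilon\in(0,1]$, let $\Lambda_\epsilon=\lambda_0+\epsilon\mathcal V\subset\mathcal S_m$. We write $R_\epsilon(T)$ for (1) with $\mathcal S_m$ replaced by $\Lambda_\epsilon$, so that $R(T)\le R_\epsilon(T)$. All our upper bounds hold for $R_\epsilon(T)$. They therefore use only weights within a factor $1\pm\epsilon$ of the preference.

### 3.2 Fixed Weights May Incur $\sqrt T$ Regrets

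A large scalarized regret does not imply a large multi-objective regret. To rule out linearization, we need a comparator that wins in every objective.

**Problem instance.** Take $\mathcal X=[-1,1]$, $m=3$ and any weights $\mu\in\mathcal S_3$. Let $F_t(x)=(\xi_t\mathbf 1+w_t)x$ with $\xi_t=\pm1$ and $w_t\perp\mu$. A learner that uses $\mu^\top F_t$ never sees $w_t$. In the first half of the game, random signs $\xi_t$ create scalar regret. In the second half, the signs prevent the learner from recovering. Meanwhile, the partial sums of $w_t$ follow one of two paths that stay far from the origin. Both paths end at a point where one comparator can spread the regret over all three objectives. Appendix C gives the details and proves the following.

**Proposition 1.** *Let $T$ be even and $\mu\in\mathcal S_3$. Consider any possibly randomized learner whose decisions depend on the losses $F_t$ with $t>T/2$ only through $\mu^\top F_t$. There is an adversary with linear losses on $[-1,1]$ and $G=2$ such that $s_t\ge t/63$ for all $t\le T$ under the uniform preference, and*

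$$\mathbb E\,R(T)\ge\sqrt T/4.$$

***Remark.*** By Section 2.2, this covers DR-OMMD with any preference and its prescribed parameters, once $T$ is large. On the same sequences, RRL has regret bounded by an absolute constant (Corollary 1).

## 4 Retroactively Reweighted Leader

In this section, we present RRL and its regret bounds.

### 4.1 The Algorithm

RRL tracks the linearized regret vector

$$r_t(x)=\sum_{k=1}^tJ_k^\top(x_k-x)\in\mathbb R^m.$$

Its parameters are $\epsilon\in(0,1]$, a scale $b>0$, and numbers $\delta_t\ge0$ with $\sum_{t\ge1}\delta_t\le\epsilon/4$. Define two even convex functions

$$\psi(z)=\frac\epsilon2\int_0^{|z|}\Big(1-\frac1{\log(e+y/b)}\Big)dy,\qquad\chi(z)=\sqrt{b^2+z^2}-b,$$

and the concave utilities

$$u_t(z)=z-\psi(z)-a_t\chi(z),\qquad a_t=\sum_{k=1}^t(\delta_k+\delta_{k+1}).$$

Since $|\psi'|\le\epsilon/2$, $|\chi'|\le1$ and $a_t\le\epsilon/2$, we have

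$$1-\epsilon\le u_t'(z)\le1+\epsilon,\qquad u_t(z)\ge z-\epsilon|z|.\tag{3}$$

Given a regularizer $\omega$ on $\mathcal X$, let

$$P_t(x,c)=c+\sum_{i=1}^mp_i\,u_t\big(r_t^i(x)-c\big)-\frac{\omega(x)}{\eta_{t+1}}.$$

---

**Algorithm 1** Retroactively Reweighted Leader (**RRL**)

1. **Input:** $\lambda_0$, $\epsilon$, $b$, $(\delta_t)$, regularizer $\omega$, positive non-increasing step sizes $(\eta_t)$.
2. **Initialize:** $x_1\in\arg\min_{\mathcal X}\omega$, $c_1=0$, $r_0\equiv0$.
3. **For** $t=1,2,\dots$:
   - Play $x_t$. Its composite weights are $\lambda_t^i=p_i\,u_{t-1}'\big(r_{t-1}^i(x_t)-c_t\big)$.
   - Receive $J_t$ and update the affine map $r_t$.
   - Choose $(x_{t+1},c_{t+1})\in\arg\max_{x\in\mathcal X,\,c\in\mathbb R}P_t(x,c)$.

---

RRL stores $O(nm)$ numbers and solves one concave maximization in $n+1$ variables per round. The variable $c$ makes the weights sum to one. Unless stated otherwise, we use

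$$b=GD,\qquad\delta_t=\frac{\epsilon}{8t\log^2(et)},\qquad\rho_t=\frac{\epsilon}{6\sqrt t\,\log^2(et)},\tag{4}$$

where $\rho_t$ is a scaling factor that appears in the bounds.

### 4.2 Theoretical Analysis

We use two assumptions.

**Assumption 1.** The regularizer $\omega:\mathcal X\to[0,\Omega]$ is differentiable and 1-strongly convex, and $\omega(x_1)=0$.

**Assumption 2.** Each $f_t^i$ is convex and differentiable, with $\|\nabla f_t^i\|\le G$ on $\mathcal X$.

In the setting of (2), Assumption 1 holds with $\Omega=\gamma D$ for the Bregman divergence from $x_1$. The *Euclidean regularizer* $\frac12\|x-x_1\|^2$ has $\Omega=D^2/2$.

**Theorem 1.** *For every loss sequence and every $T$, RRL attains*

$$R(T)\le R_\epsilon(T)\le\frac\Omega{\eta_T}+\sum_{t=1}^T\frac{\eta_t}2d_t^2+\epsilon GD,\qquad d_t=\min_{v\in\rho_t\mathcal V}\|J_t\lambda_t-S_tv\|.$$

*The step size $\eta_t$ may depend on the first $t-1$ rounds.*

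***Remark.*** The residual $d_t$ is the distance from the composite gradient to $\rho_t\mathcal C_t$. It is at most $\|J_t\lambda_t\|\le G$, and it vanishes when $\rho_ts_t\ge G$. More generally, suppose that $\rho_t\mathcal C_t$ contains the radius-$G$ ball of a subspace. Then only the component of $J_t\lambda_t$ orthogonal to that subspace is charged.

**Corollary 1 (Unknown disagreement).** *Take the Euclidean regularizer and $\eta_t=\sqrt{\Omega/(G^2+\sum_{k<t}d_k^2)}$. Let $N_T$ be the number of rounds $t<T$ with $s_t<(6G/\epsilon)\sqrt t\log^2(et)$. Then, for every loss sequence and every $T$,*

$$R_\epsilon(T)\le D\sqrt{2\Big(G^2+\sum_{t<T}d_t^2\Big)}+\epsilon GD\le GD\sqrt{2(N_T+1)}+\epsilon GD.$$

The regret is thus always $O(GD\sqrt T)$. It is bounded if $s_t\ge\kappa t^\alpha$ for all large $t$, for some $\kappa>0$ and $\alpha>1/2$. If $s_t\ge\kappa t$ for all $t$ and $\epsilon=1$, it is $O\big(\frac{G^2D}\kappa\log^2\frac{eG}\kappa\big)$. Knowing $\kappa$ removes the logarithms of $G/\kappa$.

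**Corollary 2 (Known disagreement).** *For each $\kappa\in(0,G]$, RRL can be tuned so that, for every $T$ and every loss sequence with $s_t\ge\kappa t$ for all $t\le T$,*

$$R(T)\le R_1(T)\le20\log\Big(\frac7{p_{\min}}\Big)\frac{G^2D}\kappa.$$

For the uniform preference, the logarithm equals $\log(7m)$. Appendix B.3 proves the lower bound $\Omega(\min\{GD\sqrt T,G^2D/\kappa\})$. It also shows that $\rho_t$ cannot be increased to $12/\sqrt t$.

**Comparison with DR-OMMD and linearization.** Evaluate the bounds on the same gradients. Once $\eta_t<2M/G^2$, the summand in (2) equals $\frac{\eta_t}2\|J_t\lambda_0\|^2$, as it does for linearization. Our weights lie in $\Lambda_\epsilon$ (Lemma 1), so $d_t^2\le\|J_t\lambda_0\|^2+2\epsilon G^2$. Hence Theorem 1 recovers that bound as $\epsilon\to0$. For each fixed $\epsilon>0$, it also gives bounded regret on the sequences of Proposition 1. On those sequences, the actual regrets of DR-OMMD and linearization are $\Omega(\sqrt T)$.

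**Few objectives in high dimension.** The set $\mathcal C_t$ has dimension at most $m-1$, so $s_t>0$ requires $m>n$. For arbitrary $m$ and $n$, disagreement can be combined with curvature. Let $A_t=\sum_{k\le t}F_k$. Define *exact RRL* by running Algorithm 1 with $\omega\equiv0$ and $r_t(x)=\sum_{k\le t}(F_k(x_k)-F_k(x))$.

**Theorem 2.** *Let Assumption 2 hold and let $H,\kappa>0$. Suppose that for every $t$, every $\lambda\in\Lambda_\epsilon$, every minimizer $x$ of $\lambda^\top A_t$ over $\mathcal X$, and every $y\in\mathcal X$, at least one of the following holds:*

$$\text{(a) }\ \lambda^\top\big(A_t(y)-A_t(x)\big)\ge\tfrac{Ht}2\|y-x\|^2,\qquad\text{(b) }\ \operatorname{dev}\big(A_t(y)-A_t(x)\big)\ge\kappa t\|y-x\|.$$

*Let $N_0$ be the finite number of integers $t\ge1$ with $\rho_t\kappa(t-1)<2G$. Then exact RRL attains*

$$R_\epsilon(T)\le\frac{G^2}{2H}\log(eT)+(N_0+1)GD.$$

***Remark.*** Theorem 3 of Jiang et al. gives logarithmic regret when every loss is $H$-strongly convex, which implies (a). Theorem 2 also covers problems with no strongly convex scalarization. For example, write $x=(x',\beta)\in\mathbb R^{n-1}\times\mathbb R$. Take the uniform preference and the two objectives $\ell_t(x)+H\|x'\|^2\pm\sqrt2\kappa\beta$, with arbitrary convex $\ell_t$. Condition (a) holds if the first block accounts for at least half of $\|y-x\|^2$, and (b) holds otherwise.

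## 5 Conclusions

We have improved the regret bound for MO-OCO by removing from each composite gradient the part that a reweighting of the past can absorb. The regret then becomes bounded once disagreement passes a threshold near $\sqrt t$, which fixed weights cannot achieve. The exact logarithmic factor in the threshold remains open. So does the necessity of the factor $\log m$ in Corollary 2.

## References

- A. Ben-Tal and M. Teboulle. An old-new concept of convex risk measures: The optimized certainty equivalent. *Mathematical Finance*, 2007.
- N. Cesa-Bianchi and G. Lugosi. Potential-based algorithms in on-line prediction and game theory. *Machine Learning*, 2003.
- S. de Rooij, T. van Erven, P. Grünwald, and W. Koolen. Follow the leader if you can, hedge if you must. *JMLR*, 2014.
- J.-A. Désidéri. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *Comptes Rendus Mathématique*, 2012.
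- J. Duchi, E. Hazan, and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*, 2011.
- C. Guan and M. Xu. Are stochastic multi-objective bandits harder than single-objective bandits? arXiv:2604.07096, 2026a.
- C. Guan and M. Xu. The role of coordinates in Pareto regret for adversarial multi-objective bandits. arXiv:2609.23092, 2026b.
- E. Hazan, A. Agarwal, and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning*, 2007.
- M. Hestenes. Multiplier and gradient methods. *Journal of Optimization Theory and Applications*, 1969.
- R. Huang, T. Lattimore, A. György, and C. Szepesvári. Following the leader and fast rates in online linear prediction: Curved constraint sets and other regularities. *JMLR*, 2017.
- A. Jacobsen and A. Cutkosky. Parameter-free mirror descent. *COLT*, 2022.
- J. Jiang, W. Zhang, S. Zhou, L. Gu, X. Zeng, and W. Zhu. Multi-objective online learning. *ICLR*, 2023.
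- D. Lee, G. Noarov, M. Pai, and A. Roth. Online minimax multiobjective optimization: Multicalibeating and other applications. *NeurIPS*, 2022.
- M. Liu, X. Zhang, C. Xie, K. Donahue, and H. Zhao. Adaptive online mirror descent for Tchebycheff scalarization in multi-objective learning. *TMLR*, 2026.
- S. Mannor and V. Perchet. Approachability, fast and slow. *COLT*, 2013.
- S. Mannor, V. Perchet, and G. Stoltz. Approachability in unknown games: Online learning meets multi-objective optimization. *COLT*, 2014.
- F. Orabona. A modern introduction to online learning. arXiv:1912.13213, 2019.
- F. Orabona and D. Pál. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.
- S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica*, 1976.
- M. Xu and D. Klabjan. Pareto regret analyses in multi-objective multi-armed bandit. *ICML*, 2023.

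# Appendix

Appendix A discusses earlier work and the techniques we borrow. Appendix B derives the corollaries and proves tightness. Appendices C, D and E prove Proposition 1, Theorem 1 and Theorem 2, respectively.

## A Related Work

### A.1 Online Learning

Single-objective regret can be smaller than $\sqrt T$ for curved losses (Hazan et al., 2007) and predictable gradients (Rakhlin & Sridharan, 2013). The same holds for stable leaders (de Rooij et al., 2014) and for curved domains with large cumulative gradients (Huang et al., 2017). These results transfer to MO-OCO through a fixed scalarization. Proposition 1 applies to every algorithm obtained in this way.

Our proof follows the standard analysis of follow-the-regularized-leader (Orabona, 2019), and Corollary 1 uses AdaGrad-type step sizes (Duchi et al., 2011). Potentials of regret vectors are classical (Cesa-Bianchi & Lugosi, 2003). The design of $u_t$ comes from parameter-free learning (Orabona & Pál, 2016). In particular, Jacobsen & Cutkosky (2022) use regularizers with curvature roughly $1/|z|$ and cancel the stability term by an additional penalty. We apply this device to the regrets of the objectives instead of the decision variable.

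### A.2 Multi-Objective Optimization

The closest work is Jiang et al. (2023). The framework, the regret, and the idea of keeping the weights near a preference are theirs. Lee et al. (2022) and Liu et al. (2026) use adaptive weights to control the worst objective, which is a different criterion. Mannor & Perchet (2013) study fast approachability of a given target set, and Mannor et al. (2014) study targets defined in hindsight.

The maximization over $c$ in RRL is an optimized certainty equivalent (Ben-Tal & Teboulle, 2007). Creating curvature by penalizing function values is the principle behind augmented Lagrangians (Hestenes, 1969).

### A.3 Multi-Objective Multi-Armed Bandits

Xu & Klabjan (2023) bound adversarial Pareto regret through one fixed objective. Guan & Xu (2026a) show that an easy objective can help in stochastic bandits. Guan & Xu (2026b) show that an unknown objective with small loss does not help against an adversary. Our improvement concerns gradient feedback and requires no objective to be easy.

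## B More Details of the Theoretical Results

### B.1 General Parameters

Appendix D proves the following form of Theorem 1.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Run RRL with any $b>0$ and $\delta_t\ge0$ satisfying $\sum_t\delta_t\le\epsilon/4$. Suppose that*

$$0\le\rho_t\le\frac{\sqrt{\epsilon\delta_t}}{\log(e+Z_t/b)},\qquad Z_t=\min\Big\{2GDt,\ \frac{\eta_tG^2}{2p_{\min}\delta_t}\Big\},\tag{5}$$

*where the second entry is $+\infty$ if $\delta_t=0$. Then, with $d_t$ defined from these $\rho_t$,*

$$R_\epsilon(T)\le\frac\Omega{\eta_T}+\sum_{t=1}^T\frac{\eta_t}2d_t^2+\epsilon b.$$

The parameters (4) are admissible. Indeed, $\sum_t1/(t\log^2(et))\le1+\int_1^\infty dt/(t\log^2(et))=2$, so $\sum_t\delta_t\le\epsilon/4$. Moreover, $\log(e+2t)\le2\log(et)$ and $2\sqrt8<6$ give

$$\rho_t\le\frac{\sqrt{\epsilon\delta_t}}{\log(e+2GDt/b)}.\tag{6}$$

Thus Theorem 3 implies Theorem 1.

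### B.2 Proofs of the Corollaries

*Proof of Corollary 1.* Let $Q_t=\sum_{k\le t}d_k^2$. Since $d_t\le G$, we have $Q_t\le G^2+Q_{t-1}$. Whenever $d_t>0$, it follows that

$$\frac{\eta_t}2d_t^2\le\sqrt\Omega\,\frac{Q_t-Q_{t-1}}{2\sqrt{Q_t}}\le\sqrt\Omega\big(\sqrt{Q_t}-\sqrt{Q_{t-1}}\big).$$

Hence each of the first two terms in Theorem 1 is at most $\sqrt{\Omega(G^2+Q_{T-1})}$. With $\Omega=D^2/2$, this is the first inequality. The second holds because $d_t=0$ when $s_t\ge G/\rho_t$. ∎

*Proof of Corollary 2.* Put $L=\log(7/p_{\min})>2$ and $\tau=\lceil(9LG/\kappa)^2\rceil$. Use the Euclidean regularizer and

$$\epsilon=1,\qquad\eta_t=\frac D{G\sqrt\tau},\qquad b=GD\sqrt\tau,\qquad\delta_t=\begin{cases}0,&t\le\tau,\\ \sqrt\tau/(8t^{3/2}),&t>\tau.\end{cases}$$

An integral comparison gives $\sum_t\delta_t\le1/4$. Take the largest $\rho_t$ allowed by (5). For $t>\tau$, write $q=t/\tau$. Then $Z_t/b\le4q^{3/2}/p_{\min}$, and so

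$$\log(e+Z_t/b)\le L+\tfrac32\log q\le L+6(q^{1/4}-1)\le3Lq^{1/4}.$$

Since $t\sqrt{\delta_t}=q^{1/4}\sqrt{\tau/8}$, we obtain $\rho_ts_t\ge\kappa\sqrt\tau/(9L)\ge G$. Thus $d_t=0$ for $t>\tau$, and Theorem 3 yields

$$R_1(T)\le\tfrac12GD\sqrt\tau+\tfrac12GD\sqrt\tau+b=2GD\sqrt\tau.$$

Finally, $\sqrt\tau\le9LG/\kappa+1\le10LG/\kappa$. ∎

### B.3 The Tightness of RRL's Bound

We use Khinchin's inequality in the form $\mathbb E|\xi_1+\dots+\xi_N|\ge\sqrt{N/2}$ for independent uniform signs (Szarek, 1976).

**Proposition 2.** *Let $\mathcal X=[-D/2,D/2]$, $m=2$ and $\lambda_0=(\frac12,\frac12)$. Let $\sigma_0=0$ and $0\le\sigma_t-\sigma_{t-1}\le G/2$. For every possibly randomized learner and every $1\le\tau\le T$, there is a fixed sequence of $G$-Lipschitz linear losses with $s_t=\sigma_t$ for all $t\le T$ and*

$$\mathbb E\,R(T)\ge D\big(G\sqrt\tau/6-\sigma_\tau\big).$$

*Proof.* Draw independent uniform signs $\xi_1,\dots,\xi_\tau$ with sum $\Xi$, and set $\xi_t=\operatorname{sgn}\Xi$ for $t>\tau$. Let the two losses at round $t$ be $\big(\frac G2\xi_t\pm(\sigma_t-\sigma_{t-1})\big)x$. Then $s_t=\sigma_t$.

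After round $\tau$, the point $\theta=-\frac D2\operatorname{sgn}\Xi$ minimizes both losses. The regret against $\theta$ in each objective is therefore at least

$$\frac G2\sum_{t\le\tau}\xi_tx_t+\frac{GD}4|\Xi|-D\sigma_\tau.$$

The first term has mean zero, and the second has mean at least $GD\sqrt\tau/6$. Some realization of the signs does at least as well as the average. ∎

Repeating the objectives extends the result to every even $m$. It has two consequences.

(i) For $\sigma_t=G\sqrt t/12$ and $\tau=T$, the regret is at least $GD\sqrt T/12$. So the threshold in Corollary 1 is optimal up to $O(\log^2t)$ for fixed $\epsilon$. Also, no algorithm satisfies Theorem 1 with $\rho_t=12/\sqrt t$. All residuals would vanish on these sequences, and a constant step size would give bounded regret.

(ii) For $\sigma_t=\kappa t$ with $\kappa\le G/12$, choose $\tau=\min\{T,\lfloor G^2/(12\kappa)^2\rfloor\}$. Then

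$$\mathbb E\,R(T)\ge\frac{GD\sqrt\tau}{12}\ge\frac1{12}\min\Big\{GD\sqrt T,\ \frac{G^2D}{17\kappa}\Big\}.$$

For a fixed number of objectives, this matches the better of Corollaries 1 and 2 in all of $T$, $G$, $D$ and $\kappa$.

## C Omitted Proof of Proposition 1

*Proof.* Write $T=2N$ and $F_t(x)=(\xi_t\mathbf 1+w_t)x$. Let $\Xi_t=\sum_{k\le t}\xi_k$ and $E_t=\sum_{k\le t}w_k$.

For $t\le N$, let the $\xi_t$ be independent uniform signs. Put $\theta=-\frac12\operatorname{sgn}\Xi_N$, and let $\xi_t=\operatorname{sgn}(x_t-\theta)$ for $t>N$.

To define $w_t$, identify the plane $\mu^\perp\subset\mathbb R^3$ with $\mathbb C$ by a linear isometry. Draw $\varphi\in\{0,\pi\}$ uniformly and independently, and set

$$E_t=\frac t{12}\quad(t\le N),\qquad E_{N+j}=\frac{N+2j}{12}\exp\Big(\frac{\mathrm i\varphi j}N\Big)\quad(1\le j\le N).$$

Then $\|w_t\|\le(2+3\pi)/12<1$, so $G=2$ is valid. Also $\|E_t\|\ge t/12$, and $E_T=3\varsigma E_N$ with $\varsigma=\cos\varphi=\pm1$.

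We first check the disagreement. As $E_t\perp\mu$, we have $\min_iE_t^i\le0\le\max_iE_t^i$. Under the uniform preference,

$$s_t=\frac{\max_iE_t^i-\min_iE_t^i}3\ge\frac{\|E_t\|}{3\sqrt3}\ge\frac t{63}.$$

Now consider the regret vector $r(x)=\sum_{t\le T}(\xi_t\mathbf 1+w_t)(x_t-x)$. For $t>N$, we have $(\xi_t+w_t^i)(x_t-\theta)\ge0$ for every $i$. With $\bar x=\frac1N\sum_{t\le N}x_t$, it follows that, coordinatewise,

$$r(\theta)\ge U\mathbf 1+(\bar x-\theta)E_N,\qquad U=\sum_{t\le N}\xi_tx_t+\tfrac12|\Xi_N|.$$

Let $\zeta=\varsigma(\bar x-\theta)/3$. Then $|\zeta|\le1/2$, so $\theta+\zeta\in\mathcal X$, and

$$r(\theta+\zeta)=r(\theta)-\zeta\big(\Xi_T\mathbf 1+3\varsigma E_N\big)\ge(U-\zeta\,\Xi_T)\mathbf 1.$$

The first $N$ losses do not involve $\varphi$, and $\mu^\top F_t(x)=\xi_tx$. By induction, all decisions and all signs $\xi_t$ are independent of $\varsigma$. Hence $\mathbb E[\zeta\,\Xi_T]=0$, and

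$$\mathbb E\,R(T)\ge\mathbb E\,U=\tfrac12\mathbb E|\Xi_N|\ge\sqrt T/4.\qquad∎$$

## D Omitted Proofs of Theorems 1 and 3

The three lemmas below hold both for RRL and for exact RRL, where $\omega\equiv0$ and $\Omega=0$. In both cases, each $r_t^i$ is concave and differentiable, and

$$r_t(x_t)=r_{t-1}(x_t),\qquad\|r_t(x)\|_\infty\le GDt,\qquad\sum_{k\le t}\big(F_k(x_k)-F_k(x)\big)\le r_t(x),\tag{7}$$

where the last inequality is coordinatewise.

Fix $T$. We may set $\eta_{T+1}=\eta_T$, since this affects none of the first $T$ rounds. Write

$$z_t=r_{t-1}(x_t)-c_t\mathbf 1,\qquad\Delta_t=r_t(x_{t+1})-r_t(x_t).$$

By (7),

$$z_{t+1}-z_t=\Delta_t-(c_{t+1}-c_t)\mathbf 1.\tag{8}$$

**Lemma 1.** *The updates are well defined. For every $t\ge1$, we have $\|z_t\|_\infty\le2GD(t-1)$ and $\lambda_t\in\Lambda_\epsilon$. Moreover, $x_t$ maximizes $\lambda_t^\top r_{t-1}(x)-\omega(x)/\eta_t$ over $\mathcal X$.*

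*Proof.* We can write

$$P_{t-1}(x,c)=\lambda_0^\top r_{t-1}(x)-\sum_ip_i(\psi+a_{t-1}\chi)\big(r_{t-1}^i(x)-c\big)-\omega(x)/\eta_t.$$

For $t=1$, this is maximized at $(x_1,0)$, with value $0$. In general, $(\psi+a_{t-1}\chi)(z)$ is strictly increasing in $|z|$. So any optimal $c$ lies between the smallest and largest entries of $r_{t-1}(x)$. Compactness then gives a maximizer, and (7) gives the bound on $z_t$.

Optimality in $c$ gives $\sum_i\lambda_t^i=1$, so $\lambda_t\in\Lambda_\epsilon$ by (3). At $x_t$, the gradient of $P_{t-1}(\cdot,c_t)$ equals that of the concave function $\lambda_t^\top r_{t-1}-\omega/\eta_t$. The first-order optimality condition proves the last claim. ∎

Let $B_\psi(z',z)=\psi(z')-\psi(z)-\psi'(z)(z'-z)$, and define

$$K_t=\lambda_t^\top\Delta_t-\frac{\omega(x_{t+1})-\omega(x_t)}{\eta_t},$$

$$\Gamma_t=\sum_ip_i\Big(B_\psi(z_{t+1}^i,z_t^i)+\delta_t\chi(z_t^i)+\delta_t\chi(z_{t+1}^i)\Big).$$

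Here $K_t$ is the usual stability term of follow-the-regularized-leader, and $\Gamma_t\ge0$ is the gain from the utility.

**Lemma 2.** $R_\epsilon(T)\le\max\big\{0,\ \Omega/\eta_T+\sum_{t=1}^T(K_t-\Gamma_t)\big\}$.

*Proof.* Let $\Phi_t=P_t(x_{t+1},c_{t+1})$ and $Y_t=\sum_ip_i\chi(z_t^i)$. Then $\Phi_0=Y_1=0$. We have $u_t=u_{t-1}-(\delta_t+\delta_{t+1})\chi$, and $u_{t-1}+\psi$ is concave. Hence

$$u_t(z')-u_{t-1}(z)\le u_{t-1}'(z)(z'-z)-B_\psi(z',z)-(\delta_t+\delta_{t+1})\chi(z').$$

Apply this to $(z,z')=(z_t^i,z_{t+1}^i)$ and sum with weights $p_i$. By (8) and $\sum_i\lambda_t^i=1$, the linear terms add up to $\lambda_t^\top\Delta_t-(c_{t+1}-c_t)$. Since $\omega\ge0$ and $\eta_{t+1}\le\eta_t$, we get

$$\begin{aligned}\Phi_t-\Phi_{t-1}&\le K_t-\sum_ip_iB_\psi(z_{t+1}^i,z_t^i)-(\delta_t+\delta_{t+1})Y_{t+1}\\&=K_t-\Gamma_t+\delta_tY_t-\delta_{t+1}Y_{t+1}.\end{aligned}$$

Summing over $t$ gives $\Phi_T\le\sum_t(K_t-\Gamma_t)$.

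Now fix $x\in\mathcal X$ and choose $c$ attaining the minimum in $\operatorname{dev}(r_T(x))$. By (3),

$$\Phi_T+\frac\Omega{\eta_T}\ge P_T(x,c)+\frac\Omega{\eta_T}\ge\lambda_0^\top r_T(x)-\epsilon\operatorname{dev}(r_T(x))=\min_{\lambda\in\Lambda_\epsilon}\lambda^\top r_T(x).$$

The weights in $\Lambda_\epsilon$ are non-negative, so the last part of (7) completes the proof. ∎

**Lemma 3.** *Let $Z\ge0$ and $0\le\rho\le\sqrt{\epsilon\delta_t}/\log(e+Z/b)$.*

*(a) If $\|z_t\|_\infty\le Z$ and $\|z_{t+1}\|_\infty\le Z$, then $\Gamma_t\ge\rho\operatorname{dev}(\Delta_t)-4b\delta_t$.*

*(b) Otherwise, $\Gamma_t\ge\delta_tp_{\min}Z-b\delta_t$.*

*Proof.* (a) Fix $i$, and write $z=z_t^i$, $z'=z_{t+1}^i$ and $\bar z=\max\{|z|,|z'|\}\le Z$. The function $\psi$ is twice continuously differentiable, with

$$\psi''(y)=\frac\epsilon{2(eb+|y|)\log^2(e+|y|/b)}.$$

This decreases in $|y|$, so Taylor's theorem gives

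$$B_\psi(z',z)\ge\frac{\epsilon(z'-z)^2}{4(eb+\bar z)\log^2(e+Z/b)}.$$

Since $\chi(y)\ge\max\{0,|y|-b\}$ and $e<3$, we also have

$$\delta_t\big(\chi(z)+\chi(z')+4b\big)\ge\delta_t(eb+\bar z).$$

By the AM–GM inequality, the two right-hand sides sum to at least $\rho|z'-z|$. Averaging over $i$ and using (8),

$$\Gamma_t+4b\delta_t\ge\rho\sum_ip_i\big|\Delta_t^i-(c_{t+1}-c_t)\big|\ge\rho\operatorname{dev}(\Delta_t).$$

(b) Some entry $z$ of $z_t$ or $z_{t+1}$ has $|z|>Z$. All terms of $\Gamma_t$ are non-negative, so $\Gamma_t\ge\delta_tp_{\min}\chi(z)\ge\delta_tp_{\min}(Z-b)$. ∎

*Proof of Theorem 3.* Let $h_t=x_t-x_{t+1}$. For RRL,

$$\Delta_t=S_t^\top h_t=r_{t-1}(x_{t+1})-r_{t-1}(x_t)+J_t^\top h_t.$$

By Lemma 1, $x_t$ maximizes the $(1/\eta_t)$-strongly concave function $\lambda_t^\top r_{t-1}-\omega/\eta_t$. Hence

$$K_t\le\langle J_t\lambda_t,h_t\rangle-\frac{\|h_t\|^2}{2\eta_t}\le\frac{\eta_tG^2}2.\tag{9}$$

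Apply Lemma 3 with $Z=Z_t$ and $\rho=\rho_t$. There are two cases.

(i) Suppose that $\|z_t\|_\infty\le Z_t$ and $\|z_{t+1}\|_\infty\le Z_t$. Let $v\in\rho_t\mathcal V$ attain $d_t$. Then $\rho_t\operatorname{dev}(\Delta_t)\ge v^\top\Delta_t=\langle S_tv,h_t\rangle$. Lemma 3(a) and (9) give

$$K_t-\Gamma_t\le\langle J_t\lambda_t-S_tv,h_t\rangle-\frac{\|h_t\|^2}{2\eta_t}+4b\delta_t\le\frac{\eta_t}2d_t^2+4b\delta_t.$$

(ii) Otherwise, Lemma 1 forces $Z_t<2GDt$, and so $Z_t=\eta_tG^2/(2p_{\min}\delta_t)$. Lemma 3(b) and (9) give $K_t-\Gamma_t\le b\delta_t$.

In both cases, $K_t-\Gamma_t\le\frac{\eta_t}2d_t^2+4b\delta_t$. Since $\sum_t4b\delta_t\le\epsilon b$, Lemma 2 proves Theorem 3, and with it Theorem 1. All inequalities hold for the realized sequence. Thus the losses and step sizes may be chosen adaptively. ∎

## E Regret Analysis in the Partially Curved Setting

*Proof of Theorem 2.* By Lemma 1 and (6), Lemma 3(a) applies at every round with $Z=2GDt$. Lemma 2 then gives

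$$R_\epsilon(T)\le\max\Big\{0,\ \epsilon GD+\sum_{t=1}^TI_t\Big\},\qquad I_t=\lambda_t^\top\Delta_t-\rho_t\operatorname{dev}(\Delta_t).$$

Let $h_t=x_t-x_{t+1}$. For exact RRL,

$$\Delta_t=\big[A_{t-1}(x_t)-A_{t-1}(x_{t+1})\big]+\big[F_t(x_t)-F_t(x_{t+1})\big].$$

The second bracket has $\ell_\infty$-norm at most $G\|h_t\|$. By Lemma 1, $\lambda_t\in\Lambda_\epsilon$ and $x_t$ minimizes $\lambda_t^\top A_{t-1}$. Hence $I_t\le G\|h_t\|\le GD$ at every round. We use this estimate for the $N_0$ rounds with $\rho_t\kappa(t-1)<2G$, which include $t=1$.

At any other round, apply the hypothesis at time $t-1$ with $\lambda=\lambda_t$, $x=x_t$ and $y=x_{t+1}$. If (a) holds, then

$$I_t\le G\|h_t\|-\frac{H(t-1)}2\|h_t\|^2\le\frac{G^2}{2H(t-1)}.$$

If (b) holds, the triangle inequality gives $\operatorname{dev}(\Delta_t)\ge(\kappa(t-1)-G)\|h_t\|$. Since $\rho_t\le1$,

$$I_t\le\big(2G-\rho_t\kappa(t-1)\big)\|h_t\|\le0.$$

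Summing these estimates and using $\sum_{t=2}^T1/(t-1)\le\log(eT)$ proves the theorem. ∎
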